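# How Many Spells? Generalized Fisher Information with Repeated Observations

Claude

*Autonomous unpublished manuscript*

## Abstract

Classical Fisher information is proportional to the number of observations per individual. This paper asks what replaces that rule for an irregularly identified parameter, the share of individuals whose unobserved type lies in a given region. I consider $n$ individuals with $k$ spells each, drawn from a continuous multivariate exponential family with nonparametric heterogeneity. If $2k/\log n\to\tau<\infty$, the shortest uniformly valid confidence interval has asymptotic length $4\pi\,\mathrm{Per}_\tau/\log n$. Here $\mathrm{Per}_\tau$ is the perimeter of the region in a norm given by a variational formula. At $\tau=0$ this norm is dual to a Kobayashi metric, and the model enters it only through the shape of the natural parameter space. For fixed $k$ the same perimeter separates positive from zero generalized Fisher information, so additional spells do not move that threshold. The norm decreases strictly with $\tau$, and classical Fisher information reappears as $\tau\to\infty$. An application gives the exact bound for the proportion of workers at risk of long term unemployment.

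**Keywords:** Irregular Identification; Fisher Information; Mixture Models; Duration Data.

**JEL classification:** C14; C23; C41

## 1. Introduction

Repeated observations are the usual remedy for unobserved heterogeneity. In the duration model of Alvarez, Borovičková and Shimer (2016), two spells and a sign restriction identify the distribution of a two-dimensional worker type. Escanciano (2016) shows that the proportion of workers at risk of long term unemployment nevertheless has zero Fisher information in that model. He proposes a generalized Fisher information to measure the quality of identification in such cases.

How does this quality respond to a third spell, or a tenth? Each spell adds the same amount of classical information about the individual's type. It is not clear what it adds about the population.

I answer this question for exponential families of any dimension. The main result determines, at each point of the type space and in each direction, the highest frequency in the mixing density that the data can resolve. Below the cutoff, an oscillation is essentially the conditional mean of a statistic of manageable size. Above it, the oscillation can be added to the mixing density almost without changing the likelihood. The cutoff is the unit sphere of a norm $N_\tau$, built from the Hilbert transform and the Kullback–Leibler divergence. Exact bounds for population shares follow.

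There are three conclusions.

1. Once there are enough spells for a tail condition to hold (two in the duration model), further spells have no first-order value as long as $k=o(\log n)$. Two families with the same natural parameter space then have the same bound, however different their Fisher informations.
2. When $k$ is proportional to $\log n$, every increase in the ratio strictly improves the bound.
3. As the ratio becomes large, the bound is governed by the classical information matrix.

Section 2 reviews the literature, and Section 3 introduces the model and two examples. Section 4 contains the general results, which Section 5 applies. Section 6 concludes. Proofs are gathered in the Appendix.

## 2. Literature Review

Zero information for distribution functions in mixtures goes back to van der Vaart (1991). Escanciano (2016, 2020) establishes it for the two-spell model and other structural models, without determining rates. Logarithmic rates in deconvolution are due to Zhang (1990) and Fan (1991), among others. Butucea and Tsybakov (2008) obtain sharp constants for density deconvolution over smoothness classes. These analyses, like that of the Laplace transform in Epstein and Schotland (2008), use a group structure that diagonalizes the operator. A general exponential family has none.

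The closest work on the number of repetitions concerns binomial mixtures. Tian, Kong and Valiant (2017) and Vinayak, Kong, Valiant and Kakade (2019) find minimax Wasserstein errors of order $1/k$ for $k\lesssim\log n$, and of order $(k\log n)^{-1/2}$ in a range beyond. Lee and Kennedy (2026) give rates for smooth mixing densities. The importance of the scale $k\asymp\log n$ is thus known from that model. To my knowledge, the exact transition, its multivariate geometry and the universal constant for $k=o(\log n)$ are new. Jochmans and Weidner (2018) study much longer panels under smoothness assumptions.

Several tools are borrowed. The relation between moduli of continuity and optimal inference is developed in Donoho and Liu (1991), Armstrong and Kolesár (2018) and, for mixtures, Ignatiadis and Wager (2022). One-sided approximation of indicators is the method of Beurling and Selberg (see Vaaler 1985). It also underlies the logarithmic remainders in Tauberian theory (see Korevaar 2004). Gaussian wave packets are standard in analytic microlocal analysis (Sjöstrand 1982). The pairing of analytic discs by convex duality is inspired by the theorem of Lempert (1981) and its proof by Royden and Wong (1983).

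## 3. Setting and Examples

Let $m$ be a measure on $\mathbb R^d$ that is not carried by a hyperplane, and let $\kappa(u)=\log\int e^{u\cdot y}m(dy)$. The type space $D$ is the interior of $\{\kappa<\infty\}$, assumed nonempty. The information matrix and the Kullback–Leibler divergence for one spell are
$$I(u)=\nabla^2\kappa(u),\qquad \Delta_u(x)=\kappa(u+x)-\kappa(u)-\nabla\kappa(u)\cdot x .$$

An individual of type $u$ has $k$ independent spells with law $e^{u\cdot y-\kappa(u)}m(dy)$. Their sum $Z$ is sufficient. If types have density $\lambda$, the density of $Z$ with respect to the convolution power $m_k=m^{*k}$ is
$$f_\lambda(z)=\int_D e^{u\cdot z-k\kappa(u)}\lambda(u)\,du .$$
The same formula defines $f_\nu$ for any complex $\nu\in L_1(D)$.

The data are $n$ independent copies of $Z$. The parameter space $\Lambda$ contains all probability densities on $D$, the truth is $\lambda_0$, and the parameter of interest is $\phi(\lambda)=\int_A\lambda$ for a region $A$. The score operator and its adjoint are
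$$Sb=f_b/f_{\lambda_0},\qquad S^*g(u)=\mathbb E[g(Z)\mid u].$$
I write $\mathbb P_0$ for the true law and $\|\cdot\|$ for the norm of $L_2(\mathbb P_0)$.

Limits are taken as a precision index $L$ tends to infinity, and $k$ may depend on $L$. In statements about samples, $L=\frac12\log n$.

**Assumption 1:** (i) $\lambda_0$ is continuous and positive on $D$; (ii) $k/L\to\tau\in[0,\infty)$.

Let $\sigma(z)=\sup_{u\in D}u\cdot z$.

**Assumption 2:** (i) If $\tau>0$, some $m_{k_0}$ has a nonzero absolutely continuous part. (ii) If $\tau=0$, then $D$ contains no line, and there is a fixed $k_0\le k$ such that, for every compact subset $C$ of the interior of $\{\sigma<\infty\}$,
$$m_{k_0}(dz)\ge e^{-\sigma(z)-o(R)}dz\quad\text{on }RC,\text{ as }R\to\infty .$$

Part (ii) says that the tails of $m_{k_0}$ are no thinner than the shape of $D$ requires.

**Assumption 3:** $A=\{u\in D:\varrho_1(u)\le0,\dots,\varrho_\ell(u)\le0\}$ is nonempty and compact. The $\varrho_l$ belong to $C^\infty(D)$, and at each point those that vanish have linearly independent gradients.

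**Example 1:** *Structural Unemployment Duration.* A spell is the time at which a Brownian motion with drift $\alpha$ first reaches a barrier $\beta>0$. Given completion, its density is proportional to $t^{-3/2}\exp(-\alpha^2t/2-\beta^2/(2t))$ on $(0,\infty)$. Impose the identifying restriction $\alpha<0$, and let $\lambda$ describe the sampled population of workers, each with $k$ completed spells. Then $y=-(t,1/t)$, $u=(\alpha^2/2,\beta^2/2)$ and $D=(0,\infty)^2$. The proportion at risk is the share of $\{\alpha\le\alpha_0,\ \beta\le\beta_0\}$, for $\alpha_0<0<\beta_0$. This region is not compact, and it is treated in Section 5.1. ▲

**Example 2:** *Exponential Durations.* Spells have a constant hazard $u\in D=(0,\infty)$, and $y=-t$. Assumption 2 holds with $k_0=1$. ▲

## 4. Information and the Number of Spells

### 4.1 The Resolution Norm

Let $Hq(x)=\pi^{-1}\,\mathrm{p.v.}\!\int q(t)(x-t)^{-1}dt$ be the Hilbert transform. Call $q\in C_c^\infty((0,1);\mathbb R^d)$ *admissible at $u$* if $u+Hq(x)\in D$ for all $x\in\mathbb R$. For such $q$ put $J_u(q)=\int_{\mathbb R}\Delta_u(Hq(x))\,dx$.

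**Definition (Resolution Norm):** For $u\in D$ and $\xi\in\mathbb R^d$,
$$N_\tau(u,\xi)=\sup_{q\text{ admissible at }u}\ \frac{\xi\cdot\int q}{1+\tau J_u(q)} .\tag{1}$$

**Proposition 4.1.** *Suppose that $\tau>0$ or that $D$ contains no line.*

*(i) $N_\tau$ is finite, jointly continuous, and a norm in $\xi$.*

*(ii) For $\xi\ne0$ it is strictly decreasing in $\tau$, and $N_\tau\uparrow N_0$ as $\tau\downarrow0$.*

*(iii) $N_0(u,\xi)=\frac\pi4\sup_\gamma\,\xi\cdot\gamma'(0)$, where $\gamma$ ranges over holomorphic maps of the unit disc into $D+i\mathbb R^d$ with $\gamma(0)=u$ and $\gamma'(0)$ real. If $D=(0,\infty)^d$, then $N_0(u,\xi)=\frac\pi2\sum_ju_j|\xi_j|$.*

*(iv) $\sqrt{2\tau}\,N_\tau(u,\xi)\to(\xi'I(u)^{-1}\xi)^{1/2}$ as $\tau\to\infty$.*

The supremum in (iii) is the dual of the Kobayashi metric of the tube $D+i\mathbb R^d$, restricted to real directions. The limit in (iv) is the dual of the Fisher–Rao metric.

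The next theorem is the main result. It shows that (1) locates exactly where the score operator falls to size $e^{-L}$.

**Theorem 4.1.** *Let Assumptions 1 and 2 hold. Let $a\in C_c^\infty(D)$, let $\varrho\in C^\infty(D)$ be real, and fix $M>0$.*

*(i) If $N_\tau(u,\nabla\varrho(u))<1$ on the support of $a$, then for large $L$ there is a statistic $g$ with*
$$\|S^*g-ae^{iL\varrho}\|_\infty\le L^{-M},\qquad\|g\|_\infty\le L^{-M}e^{L}.$$

*(ii) If $N_\tau(u,\nabla\varrho(u))>1$ on the support of $a$, then for large $L$ there is a direction $b$, supported in a fixed compact subset of $D$, with*
$$\|b-ae^{iL\varrho}\|_\infty\le L^{-M},\qquad\|Sb\|_\infty\le L^{-M}e^{-L}.$$

Part (ii) uses an analytic disc in the complexified type space, and part (i) uses one in the complexified sample space. Convex duality shows that one of the two discs exists whenever $N_\tau\neq1$.

### 4.2 Generalized Information and Confidence Intervals

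Let $\mathbf n$ be the unit normal of $\partial A$ and $ds$ its surface measure (counting measure if $d=1$). Define
$$\mathrm{Per}_\tau=\int_{\partial A}N_\tau(u,\mathbf n(u))\,\lambda_0(u)\,ds(u).$$

**Theorem 4.2.** *Under Assumptions 1–3, for either choice of sign,*
$$L\cdot\sup\big\{\pm(\phi(\lambda)-\phi(\lambda_0)):\ \lambda\in\Lambda,\ \|S(\lambda-\lambda_0)\|\le e^{-L}\big\}\ \to\ \pi\,\mathrm{Per}_\tau .$$

For a gauge $\psi$, consider the generalized Fisher information
$$I_{\phi,\psi}=\inf_{\lambda\in\Lambda:\ \phi(\lambda)\ne\phi(\lambda_0)}\frac{\|S(\lambda-\lambda_0)\|^2}{\psi\big([\phi(\lambda)-\phi(\lambda_0)]^2\big)} .$$
This is the definition in Escanciano (2016), with the infimum taken over feasible directions rather than their linear span. The restriction is needed: on the span, rescaling makes the infimum zero whenever the classical information is zero. Let $\psi_c(\epsilon)=\exp(-c/\sqrt\epsilon)$ for $c>0$.

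**Corollary 4.1.** *Let Assumptions 1–3 hold with $k\ge k_0$ fixed. Then $I_{\phi,\psi_c}>0$ if $c>2\pi\,\mathrm{Per}_0$, and $I_{\phi,\psi_c}=0$ if $c<2\pi\,\mathrm{Per}_0$. The threshold depends only on $D$, $A$ and $\lambda_0$.*

The perimeter is also an attainable efficiency bound.

**Theorem 4.3.** *Let Assumptions 1–3 hold with $L=\frac12\log n$.*

*(i) There are intervals $C_n$, not depending on $\lambda_0$, whose coverage of $\phi(\lambda)$ tends to one uniformly over $\Lambda$, and such that*
$$|C_n|\log n\to4\pi\,\mathrm{Per}_\tau\quad\text{in }\mathbb P_0\text{-probability}.$$

*(ii) If intervals $C_n$ have asymptotic coverage at least $1-\delta_0$ uniformly over $\Lambda$, then for every $\epsilon>0$,*
$$\liminf_n\ \mathbb P_0\big(|C_n|\log n\ge4\pi\,\mathrm{Per}_\tau-\epsilon\big)\ge1-2\delta_0 .$$

A single procedure is therefore valid without smoothness restrictions and efficient at every continuous positive density.

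## 5. Examples

### 5.1 Structural Unemployment Duration

In this subsection $\lambda_0$ is written as a density in $(\alpha,\beta)$.

**Assumption 4:** (i) $\log|\alpha|$ and $\log\beta$ are integrable under $\lambda_0$; (ii) for $\alpha$ near $\alpha_0$, $\lambda_0$ is bounded by an integrable function of $\beta$, and for $\beta$ near $\beta_0$, by an integrable function of $\alpha$.

Define
$$\Sigma=|\alpha_0|\int_0^{\beta_0}\lambda_0(\alpha_0,\beta)\,d\beta+\beta_0\int_{-\infty}^{\alpha_0}\lambda_0(\alpha,\beta_0)\,d\alpha .$$

**Proposition 5.1.** *In Example 1, let $k\ge2$ and let Assumptions 1 and 4 hold. Then Theorems 4.2 and 4.3 and Corollary 4.1 hold for the proportion at risk, and $\mathrm{Per}_0=\pi\Sigma/4$. In particular, whenever $2\le k=o(\log n)$, the efficient interval has asymptotic length*
$$\frac{\pi^2\,\Sigma}{\log n}.$$

To first order, this is the range of values obtained by moving both thresholds by the factors $\exp(\pm\pi^2/(2\log n))$.

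### 5.2 Exponential Durations

Here the whole transition has a closed form.

**Proposition 5.2.** *In Example 2, $N_\tau(u,\xi)=u|\xi|/\omega_\tau$. Here $\omega_0=2/\pi$, and for $\tau>0$, $\omega_\tau$ is the positive root of*
$$\omega\arctan(\omega/\tau)-\frac\tau2\log\big(1+\omega^2/\tau^2\big)=1 .$$

For instance, $\omega_0\approx0.64$ and $\omega_1\approx1.6$. Since $L\approx7$ when $n=10^6$, a handful of spells already corresponds to a value of $\tau$ well away from zero. The irrelevance of additional spells is an asymptotic statement, and this is a reason to know the entire transition.

## 6. Conclusions

The quality of identification of a population share is measured by a perimeter. The natural parameter space determines it when spells are few relative to $\log n$, and formula (1) describes how classical Fisher information takes over as they become more numerous.

The results are first order. They do not cover lattice outcomes or true densities without full support. Proposition 4.1(iv) is a limit of the constants, and I do not treat sequences with $k/\log n\to\infty$. The efficient statistics are obtained by a separation argument, and their computation is left open.

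## 7. Appendix: Proofs of Main Results

The letters $c,C$ denote positive constants that may change from line to line. For $w\in\mathbb C^d$, $w^2=\sum_jw_j^2$. For a compactly supported Hölder function $q$, let
$$\gamma_q(\zeta)=\frac1\pi\int\frac{q(t)}{\zeta-t}\,dt .$$
This function is bounded and holomorphic in the upper half-plane, with continuous boundary values $Hq-iq$. The Poisson kernel of the half-plane at the point $i/t$ is
$$\frac{t}{\pi(1+t^2x^2)}\le\frac t\pi .\tag{2}$$

**Proof of Proposition 4.1:** The function $N_\tau(u,\cdot)$ is a supremum of linear functions. It is even, as the map $q(x)\mapsto-q(1-x)$ shows. It is positive off the origin, because small multiples of any $q$ are admissible.

For (iii), the map $\zeta=\frac12+\frac14(w+1/w)$ takes the unit disc onto the complement of $[0,1]$ in the Riemann sphere. If $q$ is admissible, convexity of $D$ shows that $u+\gamma_q$ becomes a disc in the tube. Its derivative at $w=0$ is $\frac4\pi\int q$.

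Conversely, given $\gamma$, replace it by $\frac12(\gamma(rw)+\overline{\gamma(r\bar w)})$ with $r<1$. In the variable $\zeta$ this equals $u+\gamma_q$, where $q(x)=-\mathrm{Im}\,\gamma(x+i0)$ is Hölder and vanishes off $(0,1)$. Contracting the support slightly and mollifying gives an admissible function with nearly the same integral. This proves the first formula, and Schwarz's lemma gives the second. A convex set without lines lies in an affine image of an orthant, so $N_0$ is then finite.

Next take $\varphi\in C_c^\infty(\mathbb R)$ equal to one on $[0,1]$. Since $H$ is an $L_2$ isometry, Young's inequality for $\Delta_u$ and its convex conjugate gives
$$t\,\xi\cdot\!\int q=\int Hq\cdot t\xi H\varphi\le J_u(q)+R(t),\qquad R(t)=\int\Delta_u^*(t\xi H\varphi).\tag{3}$$
As $t\downarrow0$, $R(t)\sim\frac12t^2\|\varphi\|_2^2\,\xi'I(u)^{-1}\xi$. If $\tau>0$ and $\tau R(t)\le1$, then (3) yields $N_\tau\le1/(\tau t)$. This proves finiteness and, as $\|\varphi\|_2\downarrow1$, the upper bound in (iv). For the lower bound take
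$$q=\sqrt{2/\tau}\,(\xi'I^{-1}\xi)^{-1/2}\,I^{-1}\xi\,\varphi_1,$$
with $\varphi_1\in C_c^\infty(0,1)$ close to one in $L_2(0,1)$.

By (3) with small $t$, $J_u(q)$ stays above some $c>0$ along a maximizing sequence for $N_\tau$. Hence $N_{\tau'}\ge N_\tau(1+\tau c)/(1+\tau'c)$ for $\tau'<\tau$. The limit in (ii) is an exchange of suprema.

For continuity, fix $\epsilon\in(0,1)$. I claim that if $u,v$ are close enough within a compact set, then $v+x\in D$ implies
$$u+(1-\epsilon)x\in D\quad\text{and}\quad\Delta_u((1-\epsilon)x)\le\Delta_v(x).$$
For $|x|$ below a small constant this follows from continuity of $I$. Otherwise write $u+(1-\epsilon)x=(1-\epsilon)(v+x)+\epsilon\{v+(u-v)/\epsilon\}$. Convexity gives $\Delta_u((1-\epsilon)x)\le(1-\epsilon)\Delta_v(x)+o(1)(1+|x|)$, while $\Delta_v(x)\ge c|x|$. The claim follows. Thus $N_\tau(u,\cdot)\ge(1-\epsilon)N_\tau(v,\cdot)$, and the same holds with $u$ and $v$ exchanged. ∎

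Both parts of Theorem 4.1 will be reduced to an estimate on wave packets. Let $\mathcal F_L$ be subsets of the unit ball of $L_1(D)$. Call them *negligible at* $(u_0,\xi_0)$ if, for all $(v,\xi)$ in a neighborhood, all large $L$ and all $F\in\mathcal F_L$,
$$\Big|\int e^{iL\xi\cdot u}w_v(u)F(u)\,du\Big|\le e^{-cL}.\tag{4}$$
The windows $w_v$ may depend on $L$. They must be uniformly bounded, and $x\mapsto1/w_v(v+x/\sqrt L)$ and each of its derivatives must be uniformly bounded on the unit ball.

**Lemma 7.1.** *Suppose $\mathcal F_L$ is negligible at each point of a compact set $\mathcal K\subset D\times\mathbb R^d$. Then $\int ae^{iL\varrho}F=O(L^{-M})$ for every $M$. The bound is uniform over $F\in\mathcal F_L$, and over $a,\varrho$ in bounded subsets of $C_c^\infty(D)$ and $C^\infty(D)$ with $(u,\nabla\varrho(u))\in\mathcal K$ on the support of $a$.*

**Proof:** Take $\chi$ smooth, supported in the open unit ball, with integral one. Insert $1=L^{d/2}\int\chi(\sqrt L(u-v))\,dv$ in the integral. By compactness there is $r>0$ such that, for each contributing $v$, one window satisfies (4) for all $|\xi-\nabla\varrho(v)|\le r$. By Taylor's theorem,
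$$\chi(\sqrt L(u-v))\,a(u)e^{iL\varrho(u)}=e^{iL\nabla\varrho(v)\cdot u}\,w_v(u)\,\tilde\chi(\sqrt L(u-v)),$$
where $\tilde\chi$ stays in a bounded subset of $C_c^\infty(\mathbb R^d)$. Write $\tilde\chi$ as a Fourier integral. Frequencies below $r\sqrt L$ contribute $O(e^{-cL})$ by (4). The remaining ones contribute $O(L^{-M})$ for every $M$. ∎

In the next two lemmas and in the proof of Theorem 4.1(i), fix $u_0\in D$. Translate $u$, and tilt and center $m$, so that
$$u_0=0,\qquad\kappa(0)=0,\qquad\nabla\kappa(0)=0 .$$
This preserves the experiment and Assumption 2, and makes $\kappa=\Delta_0\ge0$. Put
$$V(x)=\sup_{u\in D}\{u\cdot x-\tau\kappa(u)\}.$$
Then $V$ is convex and $V\ge0=V(0)$. Let $\mathcal O$ be the interior of $\{V<\infty\}$. It contains the origin if $\tau>0$. If $\tau=0$, then $V=\sigma$, and $\mathcal O$ is nonempty because $D$ contains no line.

**Lemma 7.2.** *For each compact $C\subset\mathcal O$, uniformly over $z\in LC$,*
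$$\sup_{u\in D}\{u\cdot z-k\kappa(u)\}\le LV(z/L)+o(L),\qquad m_k(dz)\ge e^{-LV(z/L)-o(L)}dz .$$

**Proof:** Let $\tau=0$. The first bound follows from $\kappa\ge0$. The second follows from Assumption 2(ii), because $m_{k-k_0}$ gives mass at least $1/2$ to a ball of radius $O(\sqrt k)=o(L)$ about the origin.

Let $\tau>0$. Then $V(x)=\tau\kappa^*(x/\tau)$, and the first bound follows from continuity of $\kappa^*$ in the interior of its domain. With $k_1=2k_0$, the measure $m_{k_1}$ dominates a multiple of Lebesgue measure on some cube $y_0+[-2r,2r]^d$. Hence $m_{jk_1}\ge c^j\,dz$ on $j(y_0+[-r,r]^d)$. To see this, restrict the $i$th partial sum, for $i<j$, to the cube of side $r$ centered at $iz/j$. Therefore
$$m_k(dz)\ge c^j\,m_{k-jk_1}\big(z-jy_0+j[-r,r]^d\big)\,dz .$$

Cramér's lower bound states that $\liminf_s s^{-1}\log m_s(sU)\ge-\inf_U\kappa^*$ for open $U$ (Dembo and Zeitouni 1998, Corollary 6.1.6). Apply it with $j=\lfloor\epsilon k\rfloor$ along any sequence with $z/L\to x\in C$, and then let $\epsilon\downarrow0$. Compactness of $C$ gives uniformity. ∎

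**Lemma 7.3.** *Suppose $N_\tau(0,\xi_0)<1$, and fix $e_0\in\mathcal O$. There are $\epsilon\in(0,1/2)$ and a compact convex set $C_0\subset\mathcal O$ containing $e_0$ with the following property. For every $r>0$ there is $p\in C_c^\infty(\mathbb R;\mathbb R^d)$, with values in $\overline{\mathcal O}$, such that*
$$p([0,1])\subset C_0,\qquad\int V(p)<(1-\epsilon)(1-2\epsilon),\qquad|Hp+\xi_0|\le r\ \text{ on }[\epsilon,1-\epsilon].$$

**Proof:** Take $\theta\in(N_\tau(0,\xi_0),1)$. Let $X$ be the space of continuous $f:\mathbb R\to\mathbb R^d$ such that $(1+|x|)^{3/4}f(x)\to0$ at infinity, with the corresponding supremum norm. Define $\Xi(f)=1+\tau\int\kappa(f)$ if $f$ takes values in $D$, and $\Xi(f)=\infty$ otherwise. This function is convex and bounded near zero.

By (1), the linear functional $Hq\mapsto\theta^{-1}\xi_0\cdot\int q$ is dominated by $\Xi$ on the subspace $H(C_c^\infty((0,1);\mathbb R^d))$. Apply the Hahn–Banach theorem with the sublinear function $\inf_{t>0}\Xi(tf)/t$. The functional extends continuously to $X$ and remains dominated by $\Xi$. It is represented by a vector measure $\mu$ with $\int(1+|x|)^{-3/4}d|\mu|<\infty$.

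Let $\varpi$ be a mollified arcsine density of $[-1,2]$, scaled so that $0\le\varpi\le1$. On $[0,1]$ it is positive and $H\varpi=0$. Choose $\epsilon<\min(1-\theta,1/2)$ so that
$$\theta+\epsilon V(e_0)\int\varpi<(1-\epsilon)(1-2\epsilon).$$
Let $p_1$ be the convolution of $\mu$ with a smooth even probability density on $[-\epsilon/2,\epsilon/2]$. Since $H$ is antisymmetric, $Hp_1=-\xi_0/\theta$ on $[\epsilon,1-\epsilon]$.

By Jensen's inequality, $\int f\cdot p_1\le1+\tau\int\kappa(f)$ for every compactly supported simple function $f$ with values in $D$. Maximizing pointwise over increasing finite subsets of $D$ gives $\int V(p_1)\le1$. In particular, $p_1$ takes values in $\overline{\mathcal O}$.

Finally put $p=\theta\chi_Rp_1+\epsilon\varpi e_0$, where $0\le\chi_R\le1$ is a smooth cutoff equal to one on $[-R,R]$. This is a convex combination of $p_1$, $e_0$ and $0$, which gives the bound on $\int V(p)$. On $[0,1]$ it lies in $\mathcal O$ and does not depend on $R$, which gives $C_0$. The last requirement holds for large $R$. ∎

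**Proof of Theorem 4.1(i):** Let
$$\mathcal N_L=\{\nu\in L_1(D):\ \|\nu\|_1\le1,\ \textstyle\int|f_\nu|\,dm_k\le e^{-L}\}.$$
I first show that $\mathcal N_L$ is negligible at $(u_0,\xi_0)$ whenever $N_\tau(u_0,\xi_0)<1$. Normalize as above. For $\nu\in\mathcal N_L$ put
$$W(z)=\int e^{Lz\cdot u-k\kappa(u)}\Phi(u)\nu(u)\,du,\qquad\Phi(u)=\int_{[0,1]^d}e^{u\cdot t}dt .$$
For real $x$, $W(x)$ is the integral of $f_\nu$ over $Lx+[0,1]^d$. Lemma 7.2 therefore gives, locally uniformly in $x\in\mathcal O$ and for all real $y$,
$$|W(x+iy)|\le e^{L(V(x)+o(1))},\qquad|W(x)|\le e^{L(V(x)-1+o(1))}.\tag{5}$$

Take $\epsilon$ and $C_0$ from Lemma 7.3. Apply the two-constants theorem to $\zeta\mapsto W(x+\zeta y/|y|)$ on a half-disc so small that $V$ varies by less than $\epsilon/4$ on it. This gives $r>0$ such that, for large $L$,
$$|W(x+iy)|\le e^{L(V(x)-1+\epsilon)}\qquad(x\in C_0,\ |y|\le4r).\tag{6}$$

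Take $p$ from Lemma 7.3 for this $r$. For small $\delta>0$ and $|\xi-\xi_0|\le2r$, define on the upper half-plane
$$s(\zeta)=(1-\delta^2)\,i\gamma_p(\zeta)+\delta^2e_0+i\xi .$$
The boundary values of $i\gamma_p$ are $p+iHp$. Thus $\mathrm{Re}\,s$ stays in a compact subset of $\mathcal O$, and $V(\mathrm{Re}\,s)\le V(p)+\delta^2V(e_0)$ on the real line. The bound (6) applies on $[\epsilon,1-\epsilon]$, and (5) applies elsewhere. Since $W\circ s$ is bounded and holomorphic, (2) gives
$$\frac1L\log|W(s(i/\delta))|\le\frac\delta\pi\Big\{\int V(p)-\frac{(1-\epsilon)(1-2\epsilon)}{1+\delta^2}\Big\}+\delta^2V(e_0)+o(1).$$

The point $x_\delta=\mathrm{Re}\,s(i/\delta)$ does not depend on $\xi$. It satisfies $|x_\delta|=O(\delta)$ and, by Jensen's inequality, $V(x_\delta)=O(\delta)$. Also, $\mathrm{Im}\,s(i/\delta)-\xi$ is $O(\delta)$ and does not depend on $\xi$. So there are $c,C$ independent of $\delta$ such that, for each small $\delta$ and all large $L$,
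$$|W(x_\delta+i\xi)|\le e^{-c\delta L}\ \text{ if }|\xi-\xi_0|\le r,\qquad|W(x_\delta+i\xi)|\le e^{C\delta L}\ \text{ for all }\xi.\tag{7}$$

Let $\Gamma(u)=|u|^2/2+(k/L)\kappa(u)$. The Gaussian Fourier integral gives
$$\widetilde W(z):=\int e^{L(z\cdot u-\Gamma(u))}\Phi\nu\,du=\Big(\frac L{2\pi}\Big)^{d/2}\!\int W(x_\delta+i\xi)\,e^{L(x_\delta+i\xi-z)^2/2}d\xi .$$
For $|z-i\xi_0|\le\delta\le r/2$, (7) bounds this by
$$Ce^{C\delta^2L}\big(e^{-c\delta L}+e^{C\delta L-r^2L/16}\big).$$
Fix $\delta$ so small that this bound decays exponentially.

For $v$ near zero take $z=\nabla\Gamma(v)+i\xi$ and
$$w_v(u)=\Phi(u)\exp\{-L[\Gamma(u)-\Gamma(v)-\nabla\Gamma(v)\cdot(u-v)]\}.$$
The bracket is at least $|u-v|^2/2$ and vanishes to second order at $v$, so these windows meet the requirements. The integral in (4) equals $\widetilde W(z)e^{L(\Gamma(v)-\nabla\Gamma(v)\cdot v)}$, and this last exponent is nonpositive by convexity. Negligibility follows. By Lemma 7.1,
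$$\sup_{\nu\in\mathcal N_L}\Big|\int ae^{iL\varrho}\nu\Big|=O(L^{-M})\quad\text{for every }M.\tag{8}$$

It remains to prove the following implication, for bounded $h$ and $\eta>0$:
$$\sup_{\nu\in\mathcal N_L}\Big|\int h\nu\Big|\le\eta\ \Longrightarrow\ \exists g:\ \|S^*g-h\|_\infty\le\eta,\ \ \|g\|_\infty\le\eta e^L.\tag{9}$$
The set of $h$ satisfying the conclusion is convex and weak-star compact in $L_\infty(D)$. Any $h$ outside it is separated from it by some $\nu\in L_1(D)$, which then satisfies $|\int h\nu|>\eta\|\nu\|_1+\eta e^L\int|f_\nu|\,dm_k$. A multiple of $\nu$ violates the premise. ∎

**Proof of Theorem 4.1(ii):** For compact $K\subset D$ let
$$\mathcal F_L(K)=\{1_KS^*g:\ g\text{ bounded},\ \|S^*g\|_{L_1(K)}\le1,\ \mathbb E_0|g|\le e^L\}.$$
I show that if $N_\tau(u_0,\xi_0)>1$, these sets are negligible at $(u_0,\xi_0)$ for all sufficiently large $K$, with the same neighborhood.

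By evenness, choose an admissible $q$ with $-\xi_0\cdot\int q>1+\tau J_{u_0}(q)$. Let $U$ be a ball of small radius $r$ about $u_0$. By dominated convergence, the inequality persists with $J_{u_0}(q)$ replaced by $\bar J=\int\sup_{u\in U}\Delta_u(Hq)$. Let $K$ contain $U+Hq(\mathbb R)$ and $U$.

Put $h=S^*g$ and $G(w)=\int g(z)e^{w\cdot z}m_k(dz)$. The function $G$ is holomorphic on the tube, and $h=Ge^{-k\kappa}$ extends holomorphically to a fixed complex neighborhood of $u_0$.

For $x$ in a compact subset of $D$, integrate the kernel over a ball of radius $c/k$ about $x$. Jensen's inequality and Assumption 1(i) give $e^{x\cdot z-k\kappa(x)}\le Ck^df_{\lambda_0}(z)$. Hence
$$|G(w)|\le Ck^d\,e^{L+k\kappa(\mathrm{Re}\,w)}\tag{10}$$
when $\mathrm{Re}\,w$ lies in that compact set.

Consider
$$F(\zeta)=\int_U\big|G(u+\gamma_q(\zeta))\,e^{-k\kappa(u)-k\nabla\kappa(u)\cdot\gamma_q(\zeta)}\big|\,du .$$
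This is the norm of a bounded holomorphic $L_1(U)$-valued function, so $\log F$ is subharmonic. For real $x\notin(0,1)$, $\gamma_q(x)$ is real, and $\|h\|_{L_1(K)}\le1$ gives
$$\log F(x)\le k\sup_{u\in U}\Delta_u(Hq(x)).$$
For $x\in(0,1)$, (10) gives the same bound plus $L+o(L)$. By (2), uniformly in $t>0$,
$$\log F(i/t)\le\frac{tL}\pi\big(1+\tau\bar J+o(1)\big).$$

Write $\gamma^t=\gamma_q(i/t)=-\frac{it}\pi\int q+O(t^2)$, a smooth curve with $\gamma^0=0$. The integrand of $F(i/t)$ is $|h(u+\gamma^t)|e^{O(kt^2)}$. The choice of $q$ therefore gives $c,\delta>0$ such that, for $\xi$ near $\xi_0$ and large $L$,
$$\int_U\big|h(u+\gamma^t)e^{iL\xi\cdot(u+\gamma^t)}\big|\,du\le e^{-ctL}\qquad(0\le t\le\delta).\tag{11}$$

Take $\chi\in C_c^\infty(U)$ equal to one on the concentric ball of radius $r/2$. For $|v-u_0|\le r/8$ put
$$\Theta(w)=h(w)e^{iL\xi\cdot w-L(w-v)^2/2},\qquad Y(t)=\int\chi(u)\Theta(u+\gamma^t)\,du .$$
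The Gaussian factor is at most $e^{CLt^2}$. After decreasing $\delta$, (11) shows that $Y(\delta)$ is exponentially small. Integration by parts gives
$$Y'(t)=-\int\Big(\nabla\chi(u)\cdot\frac{d\gamma^t}{dt}\Big)\Theta(u+\gamma^t)\,du .$$
On the support of $\nabla\chi$ the Gaussian factor is at most $e^{-Lr^2/64}$ if $\delta$ is small. So $Y'$ is exponentially small on $[0,\delta]$, and hence so is $Y(0)$. This is (4) with $w_v=\chi e^{-L|u-v|^2/2}$.

Cover the graph of $\nabla\varrho$ over the support of $a$ by finitely many such neighborhoods, and choose one $K$ for all of them. By Lemma 7.1, for all bounded $g$ and large $L$,
$$\Big|\int ae^{iL\varrho}S^*g\Big|\le L^{-M}\big(\|S^*g\|_{L_1(K)}+e^{-L}\mathbb E_0|g|\big).$$
By the Hahn–Banach theorem on $L_1(K)\times L_1(\mathbb P_0)$, the integral on the left equals $\int_Kr_1S^*g+\mathbb E_0[r_2g]$, where $\|r_1\|_\infty\le L^{-M}$ and $\|r_2\|_\infty\le L^{-M}e^{-L}$. Then $b=ae^{iL\varrho}-r_11_K$ satisfies $Sb=r_2$. ∎

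I now turn to shares. Beurling's function (Vaaler 1985, Sections 1–2), after reflection and rescaling, gives a real entire function $B$ with
$$|B(z)|\le Ce^{|\mathrm{Im}\,z|},\qquad0\le B(x)-1(x\le0)\le\frac C{1+x^2},\qquad\int\{B(x)-1(x\le0)\}\,dx=\pi .$$

Call a sequence of real functions $h$, indexed by $L$, *estimable* if there are real statistics $g$ with
$$\|S^*g-h\|_\infty=O(L^{-2}),\qquad\|g\|_\infty=O(L^{-2}e^L).$$
By the Paley–Wiener theorem, $B(x)=B(0)+x\int_{-1}^1e^{itx}B_1(t)\,dt$ with $B_1\in L_2$. Insert this representation, and use (8), with the uniformity in Lemma 7.1, followed by (9). For real $a\in C_c^\infty(D)$ and finitely many smooth real $\varphi_l$, the result is
$$a\prod_lB(L\varphi_l)\ \text{ is estimable if }\ \sum_lN_\tau(u,\nabla\varphi_l)<1\text{ on the support of }a.\tag{12}$$

Let $E$ be the set of points of $A$ where two or more $\varrho_l$ vanish. It has zero surface measure.

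**Lemma 7.4.** *Under Assumptions 1–3 there are estimable sequences $h^j_-\le1_A\le h^j_+$, $j\ge2$, not depending on $\lambda_0$, such that*
$$\limsup_{j\to\infty}\ \limsup_{L\to\infty}\ L\int|h^j_\pm-1_A|\lambda_0\le\pi\,\mathrm{Per}_\tau .$$

**Proof:** I first construct crude brackets. For $c_0>0$ put
$$h^0_+=\prod_lB(c_0L\varrho_l),\qquad h^0_-=1-\sum_lB(-c_0L\varrho_l)\prod_{i<l}B(c_0L\varrho_i).\tag{13}$$
Then $h^0_-\le1_A\le h^0_+$ and $|h^0_\pm-1_A|\le C\sum_l(1+L^2\varrho_l^2)^{-1}$. Let $\bar h_\pm=a_0h^0_\pm$, where $a_0\in C_c^\infty(D)$ takes values in $[0,1]$ and equals one on $A$. For small $c_0$, (12) and the coarea formula give two properties.

- **(a)** $\bar h_-\le1_A\le\bar h_+$, and both $\bar h_\pm$ and $a\bar h_\pm$ are estimable, for every real $a\in C_c^\infty(D)$.
- **(b)** There is a finite measure $\mu$ with $\mu(E)=0$ such that $\limsup L\int w|\bar h_\pm-1_A|\lambda_0\le\int w\,d\mu$ for every continuous $w:D\to[0,1]$.

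The rest of the proof uses (a) and (b), but not compactness of $A$.

Fix $j$. Each point of $D\setminus E$ lies in a ball of one of two kinds. In the first kind $1_A$ is constant, and I use that constant as both local brackets. In the second kind $A=\{\varrho\le0\}$, where $\varrho$ is a positive multiple of one $\varrho_l$ and $1-1/j<N_\tau(u,\nabla\varrho)<1$. There I use the local brackets $1-B(-L\varrho)$ and $B(L\varrho)$.

Choose finitely many smooth $a_i\ge0$ supported in such balls, with $\sum a_i\le1$. Arrange that $\sum a_i=1$ on the $j$th set of a compact exhaustion of $D\setminus E$. With local brackets $h_{i,\pm}$, put
$$h^j_\pm=\Big(1-\sum_ia_i\Big)\bar h_\pm+\sum_ia_ih_{i,\pm}.$$
These are estimable brackets by (a) and (12). For a ball of the second kind, the coarea formula gives
$$L\int a_i|h_{i,\pm}-1_A|\lambda_0\to\pi\int_{\partial A}\frac{a_i\lambda_0}{|\nabla\varrho|}\,ds\le\frac\pi{1-1/j}\int_{\partial A}a_iN_\tau(u,\mathbf n)\lambda_0\,ds .$$
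By (b), the remaining contribution is at most $\int(1-\sum a_i)\,d\mu$. This tends to zero as $j\to\infty$. ∎

**Proof of Theorem 4.2:** If $\|S(\lambda-\lambda_0)\|\le e^{-L}$, then $\int h(\lambda-\lambda_0)=O(L^{-2})$ for every estimable $h$, uniformly in $\lambda$. Hence
$$\pm(\phi(\lambda)-\phi(\lambda_0))\le\int|h^j_\pm-1_A|\lambda_0+O(L^{-2}),$$
and Lemma 7.4 gives the upper bound.

For the lower bound, fix $\epsilon>0$ and a compact subset of $\partial A\setminus E$. Cover it by finitely many balls in which $A=\{\varrho^{(i)}\le0\}$ and $1<N_\tau(u,\nabla\varrho^{(i)})<1+\epsilon$. Choose smooth $a_i\ge0$ supported in these balls, with $\sum a_i\le(1-\epsilon)\lambda_0$ everywhere and $\sum a_i\ge(1-2\epsilon)\lambda_0$ on the compact set.

There is a real trigonometric polynomial $T\ge-1$ with mean zero whose mean-zero antiderivative satisfies $T_1(0)>\pi-\epsilon$. Indeed, take a slightly shifted Fejér kernel minus one. The unshifted antiderivatives converge to $\pi-x$ on $(0,2\pi)$.

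Theorem 4.1(ii) applies to every harmonic of $T(L\varrho^{(i)})$. Taking real parts gives $b$, supported in a fixed compact set, with
$$b=\sum_ia_iT(L\varrho^{(i)})+O(L^{-2}),\qquad\|Sb\|_\infty=O(L^{-2}e^{-L}).$$
Since $|\int b|\le\|Sb\|_\infty$, the function $\lambda_+=(1-\int b)\lambda_0+b$ belongs to $\Lambda$ for large $L$, and
$$\|S(\lambda_+-\lambda_0)\|_\infty=O(L^{-2}e^{-L}).\tag{14}$$
The coarea formula and integration by parts give
$$L(\phi(\lambda_+)-\phi(\lambda_0))\to T_1(0)\sum_i\int_{\partial A}\frac{a_i}{|\nabla\varrho^{(i)}|}\,ds .$$
Here $1/|\nabla\varrho^{(i)}|\ge N_\tau(u,\mathbf n)/(1+\epsilon)$. So the limit comes arbitrarily close to $\pi\,\mathrm{Per}_\tau$. Replacing $T(x)$ by $T(-x)$ gives a density $\lambda_-$ with the opposite limit. ∎

**Proof of Corollary 4.1:** Let $c>2\pi\,\mathrm{Per}_0$. By Theorem 4.2, $\phi(\lambda)\ne\phi(\lambda_0)$ implies $S(\lambda-\lambda_0)\ne0$. Moreover, there is $L_0$ such that $\|S(\lambda-\lambda_0)\|=e^{-L}$ with $L\ge L_0$ implies $|\phi(\lambda)-\phi(\lambda_0)|\le c/(2L)$. The ratio defining $I_{\phi,\psi_c}$ is then at least one. For all other $\lambda$ it is at least $e^{-2L_0}$.

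If $c<2\pi\,\mathrm{Per}_0$, near-maximizers in Theorem 4.2 have ratio at most $\exp\{-2L+cL/(\pi\,\mathrm{Per}_0-o(1))\}$. This tends to zero. ∎

**Proof of Theorem 4.3:** Since $e^{-L}=n^{-1/2}$, (14) implies that the laws of the sample under $\lambda_\pm$ and under $\lambda_0$ merge in total variation. An interval as in (ii) therefore contains both $\phi(\lambda_+)$ and $\phi(\lambda_-)$ with $\mathbb P_0$-probability at least $1-2\delta_0-o(1)$. This proves (ii).

For (i), let $\hat g^j_\pm$ be the sample means of the statistics associated with $h^j_\pm$. Uniformly over $\Lambda$, their biases for $\int h^j_\pm\lambda$ and their standard deviations are $O(L^{-2})$. By Chebyshev's inequality, each interval
$$C_n^j=[\hat g^j_--L^{-3/2},\ \hat g^j_++L^{-3/2}]$$
has uniform coverage tending to one. So does $C_n=\bigcap_{2\le j\le j_n}C^j_n$, if $j_n\to\infty$ slowly enough. For each fixed $j$,
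$$L|C_n|\le L\int(h^j_+-h^j_-)\lambda_0+o_{\mathbb P_0}(1).$$
Lemma 7.4 gives the upper bound, and (ii) with $\delta_0=0$ gives the lower bound. ∎

**Proof of Proposition 5.1:** Change variables from $(t_1,t_2)$ to $s=(t_1+t_2,\,1/t_1+1/t_2)$. This shows that the reflection of $m_2$ has density proportional to
$$\mathfrak m(s)=s_1^{-3/2}(s_2-4/s_1)^{-1/2}\qquad(s_1>0,\ s_1s_2>4).$$
The function $\sigma$ vanishes on the negative quadrant and is infinite elsewhere, so Assumption 2 holds with $k_0=2$.

Let $(u_{10},u_{20})$ correspond to $(\alpha_0,\beta_0)$. The region is defined by $\varrho_1=\log(u_{10}/u_1)$ and $\varrho_2=\log(u_2/u_{20})$. Proposition 4.1(iii) and a change of variables give $\mathrm{Per}_0=\pi\Sigma/4$. Compactness of $A$ was used only to obtain (a) and (b) in Lemma 7.4, so it suffices to construct brackets with these properties.

Let $c_0=1/10$ and $\eta=e^{-\epsilon_0L}$, with $\epsilon_0>0$ small. Define $h^\eta_\pm$ by (13), with $u_l$ and $u_{l0}$ replaced by $u_l+\eta$ and $u_{l0}+\eta$. Put
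$$\chi=\frac{u_2}{(u_2+\eta)(1+\eta u_1)^2(1+\eta u_2)^2},\qquad\bar h_+=\chi h^\eta_++1-\chi,\qquad\bar h_-=\chi h^\eta_- .$$
These functions bracket $1_A$, and
$$|\bar h_\pm-1_A|\le1-\chi+C\sum_l\big(1+L^2\min\{1,|u_l-u_{l0}|^2\}\big)^{-1}.$$
We have $1-\chi\le5\sqrt\eta$ unless some $|\log u_l|$ exceeds $\epsilon_0L/2$. That event has probability $o(1/L)$ by Assumption 4(i). Assumption 4(ii) and dominated convergence now give (b).

On compact sets $\bar h_\pm=h^0_\pm+O(L\eta)$. Also $c_0\sum_lN_\tau(u,\nabla\varrho_l)\le\pi/10$. Hence $a\bar h_\pm$ is estimable by (12).

It remains to show that $\bar h_\pm$ is estimable. Let $h$ be any of $\chi$, $\chi h^\eta_+$ and $\chi h^\eta_-$. I construct an unbiased statistic for $h$ from the first two spells. Below, $K_L$ denotes any bound of the form $C\eta^{-C}e^{\pi L/10}$, with $C$ independent of $\epsilon_0$.

The function $h/u_2$ is holomorphic on $\{\mathrm{Re}\,u_1,\mathrm{Re}\,u_2>-\eta\}$, where $|h^\eta_\pm|\le Ce^{\pi L/10}$. Laplace inversion along $\mathrm{Re}\,u_l=-\eta/2$ gives $h(u)/u_2=\int e^{-u\cdot x}Q(x)\,dx$. Here $Q$ and $\partial_2Q$ are continuous, vanish off the positive quadrant, and satisfy
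$$|Q|+|\partial_2Q|\le K_Le^{-\eta(x_1+x_2)/2}.$$
Thus $h$ is the Laplace transform of $\partial_2Q$. The convolution $\mathfrak m*\partial_2Q$ vanishes off the support of $\mathfrak m$. Hence $g=(\mathfrak m*\partial_2Q)/\mathfrak m$ satisfies $\mathbb E[g(s)\mid u]=h(u)$.

To bound $g$, first note that
$$\Big|\int_0^yz^{-1/2}\partial_2Q(x_1,y-z)\,dz\Big|\le K_L(1+y)^{-3/2}e^{-\eta x_1/2}.$$
This is immediate for $y\le1$. For $y>1$, use the exponential bound on $z<y/2$, and integrate by parts on $z>y/2$, using $Q(x_1,0)=0$. Consequently,
$$|\mathfrak m*\partial_2Q|(s)\le K_L\int_{4/s_2}^{s_1}r^{-3/2}(1+s_2-4/r)^{-3/2}e^{-\eta(s_1-r)/2}dr .$$

Without the exponential factor, the substitution $z=4/r$ bounds the last integral by $\sqrt{s_2}/(1+s_2)\le s_2^{-1/2}$. Suppose now $s_1>1$. The range $r\le s_1/2$ carries the additional factor $e^{-\eta s_1/4}\le C(\eta s_1)^{-3/2}$. On the range $r\ge s_1/2$ we have $1+s_2-4/r\ge(1+s_2)/9$, so this range contributes at most $C\eta^{-1}s_1^{-3/2}(1+s_2)^{-3/2}$. In all cases, on the support of $\mathfrak m$,
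$$|\mathfrak m*\partial_2Q|\le K_Ls_1^{-3/2}s_2^{-1/2}\le K_L\,\mathfrak m .$$
For small $\epsilon_0$ and large $L$ this gives $\|g\|_\infty\le e^{L/2}$. Conditioning on the sufficient statistic $Z$ preserves both the bound and the conditional mean. This proves (a). ∎

**Proof of Proposition 5.2:** Scale invariance of (1) gives $N_\tau(u,\xi)=u|\xi|/\omega_\tau$ for some $\omega_\tau>0$. Proposition 4.1(iii) gives $\omega_0$.

Let $\tau>0$. The left side of the stated equation is the continuous increasing function
$$R(\omega)=\max_{0\le y<\pi/2}(\omega y+\tau\log\cos y).$$
Fix $a\in C_c^\infty(D)$ with $a\ge0$ and $a\not\equiv0$.

The statistic $g=|Z|^{-iL\omega}\Gamma(k)/\Gamma(k-iL\omega)$, with $\Gamma$ now the gamma function, satisfies $S^*g=u^{iL\omega}$. By Stirling's formula, $|g|=e^{L(R(\omega)+o(1))}$. Suppose $R(\omega)<1$ and $\omega>\omega_\tau$. Theorem 4.1(ii) with $\varrho=-\omega\log u$ then gives $\int bS^*g\to\int a>0$, whereas $\int bS^*g=\mathbb E_0[g\,Sb]\to0$. So $R(\omega)<1$ implies $\omega\le\omega_\tau$.

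Next let $\nu$ be $u^{-iL\omega}$ times the standard lognormal density. Under $\nu$, the law of $\log|Z|$ is a convolution with the log-gamma density. Shifting $\log u$ by $-iy$ in that convolution gives
$$\int|f_\nu|\,dm_k\le Ce^{-L\omega y}(\cos y)^{-k}.$$
If $R(\omega)>1$, then $\nu\in\mathcal N_L$ for large $L$. But $\int au^{iL\omega}\nu$ is a positive constant, so (8) rules out $\omega<\omega_\tau$. Hence $R(\omega_\tau)=1$. ∎
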